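# A short proof of Levin's strongly polynomial-time bicriteria approximation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible subset of a finite ground set is to be chosen so as to minimize one cost under a budget on a second cost. Suppose that the objective is non-negative and linear in the element costs, and that the single objective problem has a deterministic $\rho$-approximation algorithm built from additions, multiplications by constants and comparisons. Levin obtained from it, for every $\gamma>0$, a $([1+\frac1\gamma]\rho,[1+\gamma]\rho)$-approximation algorithm whose number of operations is at most quadratic in that of the given algorithm. We give a shorter proof, with the same ratios and time bound, that needs no infinitesimals and no continuity or monotonicity in the search parameter.

**Keywords:** parametric search, budget constraints, bicriteria approximation.

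## 1 Introduction

Let $\mathcal E$ be a ground set of $m$ elements, and let $SOL$ be a family of *feasible subsets* of $\mathcal E$. A non-negative function $g$ on $\mathcal E$ gives each $E\in SOL$ a *$g$-cost* $f(g,E)$. In the BICRITERIA COMBINATORIAL OPTIMIZATION PROBLEM we receive two such functions $c,d$ and a budget $D\ge0$, and we minimize $f(c,E)$ over those $E\in SOL$ that satisfy $f(d,E)\le D$. We suppose that such subsets exist, and fix an optimal one, $OPT$. An *$(\alpha,\beta)$-approximation algorithm* returns $E\in SOL$ with $f(c,E)\le\alpha f(c,OPT)$ and $f(d,E)\le\beta D$.

Levin [3] studies this problem under the following conditions.

**Assumption 1** $f(ac+bd,E)=af(c,E)+bf(d,E)$ *for all* $a,b\ge0$ *and* $E\in SOL$.

**Assumption 2** $f(c,E)\ge0$ *and* $f(d,E)\ge0$ *for all* $E\in SOL$.

Our proof needs only one consequence of them: for all $\lambda>0$ and $E\in SOL$,

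$$
\max\{f(c,E),\ \lambda f(d,E)\}\ \le\ f(c+\lambda d,E)\ \le\ f(c,E)+\lambda f(d,E). \tag{1}
$$

Let $A$ be a deterministic $\rho$-approximation algorithm for the *single objective problem*, that is, for minimizing $f(g,E)$ over $SOL$. We use the model of [3]. The algorithm $A$ handles the costs by at most $T_a(m)$ additions and multiplications by constants and at most $T_c(m)$ comparisons. Its course and the subset it returns depend on the costs only through the outcomes of these comparisons. Time is measured in arithmetic operations and comparisons. Preparing an input for $A$ and evaluating $f$ on its output are charged to the run of $A$, so they count as $O(T_a(m)+T_c(m))$ (see also Section 3).

Marathe, Ravi, Sundaram, Ravi, Rosenkrantz and Hunt [4] proposed to apply $A$ to a weighted sum of $c$ and $d$, and to choose the weight by binary search. This takes weakly polynomial time. Levin [3] replaced the binary search by Megiddo's parametric method [5]. For every $\gamma>0$ he obtained a $([1+\frac1\gamma]\rho,[1+\gamma]\rho)$-approximation in time $O(T_a(m)+T_c(m)[T_a(m)+T_c(m)])$. His algorithm locates a weight at which the value returned by $A$ crosses a certain line. For $\rho>1$ this value may jump over the line. He therefore runs $A$ at each tested weight and infinitesimally to either side of it, distinguishes crossings from jumps, and uses the continuity of the optimal value to carry the estimates across a jump.

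Halffmann, Ruzika, Thielen and Willems [1, Section 4] steer the search by a simpler test, namely whether the returned subset meets the relaxed budget. They obtain the same ratios by Megiddo's method, but only for $\rho=1$. They justify the test by the monotonicity of the two costs as functions of the weight [1, Lemma 7], and they point out that this monotonicity fails when $\rho>1$.

We show that the simpler test is nevertheless correct for every $\rho\ge1$, which proves Levin's theorem in full. The test may make the search discard the ideal weight, but only by producing a subset that already satisfies both guarantees. So no crossing or jump has to be found, and one ordinary run of $A$ per comparison suffices.

The ingredients are known. The simulation is Megiddo's, and the search is essentially that of [1]. The estimate (3) below and the ideal weight come from [4] and [1, Propositions 3 and 4]. Searching with a test whose negative answers alone locate the optimum is familiar from the dual approximation method of Hochbaum and Shmoys [2] and from [4, Section 5.1]. Toledo [6] earlier used parametric search with an approximate evaluator to maximize a concave function. Our contribution is the short analysis for arbitrary $\rho$.

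## 2 A $([1+\frac1\gamma]\rho,[1+\gamma]\rho)$-approximation algorithm when $\rho\ge1$

Fix $\gamma>0$, and put $\alpha=(1+\frac1\gamma)\rho$ and $\beta=(1+\gamma)\rho$. Call $E\in SOL$ *light* if $f(d,E)\le\beta D$. For $\lambda>0$, let $E_\lambda$ be the subset that $A$ returns on the input $c+\lambda d$.

We simulate $A$ on $c+\lambda d$ with $\lambda$ left as an indeterminate, so that every number is stored as an affine function of $\lambda$. We keep an **open** interval $I=(\ell,h)$, initially $(0,\infty)$. Each comparison asks for the sign of some function $p+q\lambda$, and is answered as follows.

> If $q\ne0$ and the root $b=-p/q$ lies in $I$, compute $E_b$ by an ordinary run of $A$. Set $h=b$ if $E_b$ is light, and set $\ell=b$ if it is not. In all cases $p+q\lambda$ now has a constant sign (positive, negative or zero) on $I$. Continue the simulation with this sign.

The interval only shrinks and is never empty. Hence at every stage the simulation agrees with the true run of $A$ for each $\lambda$ in the current interval. In particular it stops after at most $T_a(m)+T_c(m)$ simulated operations, with a subset $E_I$ such that, for the final interval $I$,

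$$
E_\lambda=E_I\qquad\text{for all }\lambda\in I. \tag{2}
$$

The *candidates* are $E_I$ and, if $h<\infty$, also $E_h$. The output $HEU$ is a light candidate of least $c$-cost.

Each simulated operation takes constant time, apart from at most one ordinary run of $A$ per comparison. The total time is therefore $O(T_a(m)+T_c(m)[T_a(m)+T_c(m)])$. This does not depend on the sizes of the costs, and is polynomial in $m$ whenever $T_a$ and $T_c$ are.

**Theorem 3** *Let $A$ be a $\rho$-approximation algorithm in the model of Section 1, and let $f$ satisfy Assumptions 1 and 2, or merely (1). Then for every $\gamma>0$ the above procedure is a $([1+\frac1\gamma]\rho,[1+\gamma]\rho)$-approximation algorithm.*

**Proof:** Let $C=f(c,OPT)$, and call $E\in SOL$ *cheap* if $f(c,E)\le\alpha C$. It suffices to show that some candidate is both light and cheap. If $C$ or $D$ is zero, replace it in this proof by a positive number so small that the families of cheap and of light subsets do not change. This is possible because $SOL$ is finite.

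For every $\lambda>0$,

$$
\begin{aligned}
\max\{f(c,E_\lambda),\ \lambda f(d,E_\lambda)\}
&\le f(c+\lambda d,E_\lambda)\\
&\le \rho f(c+\lambda d,OPT)\\
&\le \rho\,(C+\lambda D).
\end{aligned}
\tag{3}
$$

Here the middle step is the guarantee of $A$, and the other two use (1). Put $\bar\lambda=C/(\gamma D)$. The last expression in (3) is at most $\lambda\beta D$ when $\lambda\ge\bar\lambda$, and at most $\alpha C$ when $\lambda\le\bar\lambda$. Thus

$$
E_\lambda\text{ is light for }\lambda\ge\bar\lambda,
\qquad
E_\lambda\text{ is cheap for }0<\lambda\le\bar\lambda. \tag{4}
$$

Consider the final interval $(\ell,h)$. Either $\ell=0$ or $E_\ell$ is not light, so $\ell<\bar\lambda$ by (4).

If $\bar\lambda<h$, then $E_I=E_{\bar\lambda}$ by (2), and this candidate is light and cheap by (4).

If $h\le\bar\lambda$, then the candidate $E_h$ is light by construction and cheap by (4). ■

## 3 Discussion

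We end with two comments on what is required of $f$. Neither is needed for the proof above.

The first concerns linearity. Levin [3, Section 4] gives an example in which Assumption 1 fails and the parametric approach breaks down. That example violates the left inequality of (1), and Theorem 3 shows that (1) is enough. Condition (1) holds whenever $g\mapsto f(g,E)$ is monotone, positively homogeneous and subadditive. This covers every maximum of linear functions with non-negative coefficients, such as the largest cost of an element of $E$, or the diameter or the maximum weighted degree of a tree $E$. The last two objectives are treated in weakly polynomial time in [4], and in general they do not satisfy Assumption 1. Theorem 3 applies to them whenever the single objective algorithm fits the model of Section 1.

The second concerns access to $f$. We evaluate the $c$-cost and the $d$-cost of a subset separately, whereas the algorithm of [3] inspects only the combined value $f(c+\lambda d,E_\lambda)$. In the setting of [3], with Assumptions 1 and 2 and $D>0$, our argument also works if this value, computed by $A$, is the only information available.

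In that case, set $h=b$ if $f(c+bd,E_b)\le b\beta D$, and set $\ell=b$ otherwise. By (3) every $b\ge\bar\lambda$ passes this test, so again $\ell<\bar\lambda$. By (1), if $h<\infty$ then $E_h$ is light and has $c$-cost at most $h\beta D$. The simulation yields the affine function $f(c,E_I)+\lambda f(d,E_I)$, and hence both costs of $E_I$. Return $E_I$ if it is light and has $c$-cost at most $h\beta D$, and return $E_h$ otherwise.

Since $\bar\lambda\beta D=\alpha C$, the same two cases finish the argument. If $\bar\lambda<h$, the light and cheap subset $E_I=E_{\bar\lambda}$ is returned. If $h\le\bar\lambda$, the returned subset is light and has $c$-cost at most $h\beta D\le\alpha C$.

## References

[1] P. Halffmann, S. Ruzika, C. Thielen and D. Willems, "A general approximation method for bicriteria minimization problems," *Theoretical Computer Science*, **695**, 1-15, 2017. Cited by the numbering of arXiv:1701.02989.

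[2] D. S. Hochbaum and D. B. Shmoys, "Using dual approximation algorithms for scheduling problems: theoretical and practical results," *Journal of the ACM*, **34**, 144-162, 1987.

[3] A. Levin, "A strongly polynomial-time approximation for a class of bicriteria problems," manuscript of February 3, 2004. Journal version in *Operations Research Letters*, **32**, 2004.

[4] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Bicriteria network design problems," *Journal of Algorithms*, **28**, 142-171, 1998. Also arXiv:cs/9809103.

[5] N. Megiddo, "Combinatorial optimization with rational objective functions," *Mathematics of Operations Research*, **4**, 414-424, 1979.

[6] S. Toledo, "Maximizing non-linear concave functions in fixed dimension," *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 1992.
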